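# Counting the local minima of raw stress for latent structure network time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Responses attached to network time series can be predicted by embedding the series in the line with raw stress and regressing on the embedding. The existing guarantee assumes that a global minimum is reached. We ask what the other minima look like when, as in that model, the dissimilarities are distances between $N$ random points on a line. We prove that their number is $\exp\{\frac12N\log N+O(N\log\log N)\}$, roughly the square root of the number of orderings. Almost all of them have vanishing rank correlation with the true regressors. We also identify the worst local minimum in the limit. It is an explicit two-branch curve, equal to $z=\pm t(1-t)$ for uniform regressors. It survives every uniformly vanishing error in the dissimilarities, and regression on it is inconsistent.

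## 1 Introduction

Spectral embedding turns a collection of networks into matrices whose distances can be studied by multidimensional scaling. Acharyya, Sanna Passino, Trosset and Priebe (2025) use this idea to predict responses for time series of networks. They apply doubly unfolded adjacency spectral embedding (DUASE; Baum et al., 2024), embed the resulting distances in the line by raw stress, and fit a regression. Their consistency theorem rests on Trosset and Priebe (2024) and assumes that raw stress is minimized globally.

Raw stress on the line has long been treated as a problem about permutations (de Leeuw and Heiser, 1977; Defays, 1978), with many local minima for general dissimilarities. Pliner (1996), of which we could consult only the abstract, gives estimates of their number. De Leeuw (2024) reports an enumeration that found 14354 of them for nine objects.

For exact distances, work has concentrated on whether nonglobal minima exist. Trosset and Mathar (1997) found one for raw stress on four points in the plane. For squared stress, Song et al. (2024) gave examples, while Criscitiello (2026) and Yan and Zhao (2026) showed that additional dimensions remove them. We know of no earlier result giving the growth rate, or the typical or worst shape, of the local minima for exact distances.

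In this paper we obtain all three in the setting of Acharyya et al., where the population dissimilarities are exactly one-dimensional and a perfect fit exists.

Section 2 fixes notation and Section 3 describes the model. Section 4 states the results, Section 5 gives examples, and Section 6 discusses what remains open. Proofs are in Appendix A.

## 2 Definitions, notation and terminology

We write $[N]=\{1,\dots,N\}$. The letters $c,C$ denote positive constants that depend only on the distribution of the regressors and may change between occurrences.

### 2.1 DUASE

Given $N$ time series of $M$ graphs on $n$ nodes, arrange the adjacency matrices in an $nN\times nM$ matrix $\mathcal A$. Let $\mathbf U\boldsymbol\Sigma\mathbf V^T$ be its rank-$d$ truncated singular value decomposition. DUASE represents the $k$-th series by the $k$-th block of $n$ rows of $\mathbf U\boldsymbol\Sigma^{1/2}$, denoted $\mathbf X^{(k)}_{\mathcal A}$. The edge probability matrices give $\mathbf X^{(k)}_{\mathcal P}$ in the same way.

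### 2.2 Raw stress on the line

Let $\hat\Delta$ be a symmetric $N\times N$ matrix with zero diagonal and positive entries elsewhere. The raw stress and normalized stress of $\mathbf z\in\mathbb R^N$ are
$$\sigma(\mathbf z)=\sum_{j,k}\big(|z_j-z_k|-\hat\Delta_{jk}\big)^2,\qquad \bar\sigma(\mathbf z)=\sigma(\mathbf z)\Big/\sum_{j,k}\hat\Delta_{jk}^2 .$$
We always impose $\sum_kz_k=0$. An *order* is a permutation $\pi=(\pi_1,\dots,\pi_N)$ of $[N]$. Define $\mathbf z^\pi$ by
$$z^\pi_{\pi_i}=\frac1N\Big(\sum_{l<i}\hat\Delta_{\pi_i\pi_l}-\sum_{l>i}\hat\Delta_{\pi_i\pi_l}\Big),$$
and call $\pi$ *stable* if $z^\pi_{\pi_1}<\dots<z^\pi_{\pi_N}$.

**Lemma 1** (de Leeuw and Heiser, 1977; Defays, 1978; de Leeuw, 1984). *The map $\pi\mapsto\mathbf z^\pi$ is a bijection from stable orders to local minima of $\sigma$. At a local minimum, $\sigma(\mathbf z)=\sum\hat\Delta_{jk}^2-2N\|\mathbf z\|^2$.*

## 3 Model and methodology

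In the model of Acharyya et al., the $k$-th series has a scalar pre-image $t_k$, and
$$\big\|\mathbf X^{(j)}_{\mathcal P}-\mathbf X^{(k)}_{\mathcal P}\big\|_{2,\infty}=|t_j-t_k| .$$
The first $s$ series carry responses $y_k=\alpha+\beta t_k+\epsilon_k$, with i.i.d. centred normal errors independent of the pre-images. Their algorithm sets $\hat\Delta_{jk}=\|\mathbf X^{(j)}_{\mathcal A}-\mathbf X^{(k)}_{\mathcal A}\|_{2,\infty}$, minimizes $\sigma$, and regresses $y_k$ on $z_k$ to obtain a prediction $\tilde y_{s+1}$. Let $\hat y_{s+1}$ be the prediction that uses the true $t_k$.

**Assumption 1.** The $t_k$ are independent copies of a variable $T$ supported on a compact interval, on which it has a continuous, strictly positive density $f$.

**Assumption 2.** $\max_{j,k}\big|\hat\Delta_{jk}-|t_j-t_k|\big|\le\varepsilon_N$ for a deterministic sequence $\varepsilon_N\to0$.

Assumption 2 is the uniform form of Proposition 1 of Acharyya et al. We take it as a hypothesis, and use nothing else about the networks. The population matrix has $\varepsilon_N=0$.

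Let $F$ be the distribution function of $T$ and $\mu$ its median. Put
$$h(t)=\int_0^{\min\{F(t),\,1-F(t)\}}\big(F^{-1}(1-p)-F^{-1}(p)\big)\,dp .$$
The *lens* is the law of $(T,\xi h(T))$, where $\xi$ is a fair random sign independent of $T$.

## 4 Theoretical results

The theorems hold for almost every sequence $(t_k)$ and all large $N$, uniformly over matrices satisfying Assumption 2. In particular, the errors in $\hat\Delta$ may be arbitrarily dependent.

**Theorem 1.** *If $\varepsilon_N\le N^{-2}$, the number $\mathcal N$ of local minima of raw stress satisfies*
$$N^{N/2}(\log N)^{-CN}\le\mathcal N\le N^{N/2}(\log N)^{CN}.$$

The upper bound is the harder half. When a stable order is revealed one point at a time, the next point lies near a level set of a known function. Each crossing or tangency offers at most about $\sqrt N$ candidates, but there can be many crossings and tangencies. We show that, at almost all steps, only polylogarithmically many need to be considered.

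**Theorem 2.** *Let $\varepsilon_N\le N^{-2}$ and $\eta_N=\log\log N/\log N$. All but a fraction $(\log N)^{-N}$ of the local minima $\mathbf z$ have the following properties.*

*(a) Kendall's rank correlation between $\mathbf z$ and $\mathbf t$ is at most $C\eta_N$ in absolute value.*

*(b) If $a_k$ and $b_k$ are the ranks of $t_k$ and $z_k$ divided by $N$, then*
$$\frac1N\sum_k\Big||a_k-\tfrac12|+|b_k-\tfrac12|-\tfrac12\Big|\le C\eta_N .$$

*(c) $\bar\sigma(\mathbf z)\ge1-(\mathbb E|T-\mu|)^2/\operatorname{Var}T-o(1)$.*

Thus a typical local minimum puts half of all pairs in the wrong order. Its rank plot lies along the diamond joining the midpoints of the sides of the unit square, and its stress is bounded away from zero. The next result needs no rate for $\varepsilon_N$.

**Theorem 3.** *Let $J_N=\min\{N/\log^3N,\ \varepsilon_N^{-1/2}\}$.*

*(a) There are at least $\exp\{\frac N2\log J_N-CN\log\log J_N\}$ local minima satisfying $\max_k|z_k-\xi_kh(t_k)|=o(1)$. Here the sign $\xi_k$ depends only on $N$, $\varepsilon_N$ and the rank of $t_k$. For these minima, the empirical law of $(t_k,z_k)$ converges to the lens.*

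*(b) Every local minimum satisfies*
$$\bar\sigma(\mathbf z)\le1-\frac{\mathbb E\,h(T)^2}{\operatorname{Var}T}+o(1).$$
*A sequence of local minima attains this bound in the limit if and only if the empirical law of $(t_k,z_k)$ converges to the lens.*

The lens is therefore the unique worst limit, and superexponentially many local minima approach it. Its second coordinate is uncorrelated with every bounded function of the regressor.

**Corollary 1.** *Suppose Assumption 2 holds with probability tending to one, and the embedding step returns a local minimum from Theorem 3(a). As $N\to\infty$ and then $s\to\infty$, the difference $\tilde y_{s+1}-\hat y_{s+1}$ converges in law to $\beta(\mathbb ET-T)$.*

Hence "global" cannot be replaced by "local" in the consistency theorem of Acharyya et al., however large the networks are.

## 5 Examples

For $\mathbf t=(1,2,3,4)$ with exact distances, the order $(2,4,1,3)$ is stable. It gives $\mathbf z=(\frac12,-1,1,-\frac12)$, with Kendall correlation $0$ and $\bar\sigma=\frac12$.

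For $T$ uniform on $[0,1]$, the law used in the simulations of Acharyya et al., we have $h(t)=t(1-t)$ and $\mathbb Eh(T)^2=1/30$. The worst local minimum has $\bar\sigma\to3/5$. When $\varepsilon_N\le N^{-2}$, almost all local minima have $\bar\sigma\ge1/4-o(1)$.

The exponent $1/2$ needs the points to be spread out. Let $N=2m+1\ge3$, with $m$ distinct points in $[0,\frac1{3N}]$ and $m+1$ in $[1,1+\frac1{3N}]$. Take any order that alternates between the clusters. By (2) and (3) below, the middle gap contributes more than $2/3$ to each increment of $Nz^\pi_{\pi_i}$, while the other gaps contribute at least $-2/3$. So there are at least $m!\,(m+1)!=N^{N-o(N)}$ local minima.

## 6 Discussion

Our results count local minima and do not weigh them by their basins of attraction. They do not show that majorization started from classical scaling fails; with exact distances that starting point is already optimal. They do show that a guarantee for a local search must use more than the local optimality of its output.

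Three questions remain open. We have not determined the second-order term in Theorem 1. We have no matching bounds for large errors $\varepsilon_N$. Finally, the lens is one of several shapes whose rank plot lies on the diamond. Lens-shaped minima attain the exponent in Theorem 1, but we have not proved that they are the majority.

## References

- Acharyya, A., Sanna Passino, F., Trosset, M. W. and Priebe, C. E. (2025). Convergence guarantees for response prediction for latent structure network time series. arXiv:2501.08456.
- Baum, M., Sanna Passino, F. and Gandy, A. (2024). Doubly unfolded adjacency spectral embedding of dynamic multiplex graphs. Preprint.
- Criscitiello, C. (2026). Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799.
- Defays, D. (1978). A short note on a method of seriation. *Br. J. Math. Stat. Psychol.* 31, 49–53.
- de Leeuw, J. (1984). Differentiability of Kruskal's stress at a local minimum. *Psychometrika* 49, 111–113.
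- de Leeuw, J. (2024). Global minima by penalized full-dimensional scaling. arXiv:2407.16645.
- de Leeuw, J. and Heiser, W. J. (1977). Convergence of correction-matrix algorithms for multidimensional scaling. In *Geometric Representations of Relational Data*, 735–752.
- Pliner, V. (1996). Metric unidimensional scaling and global optimization. *J. Classification* 13, 3–18.
- Song, M., Gonçalves, D., Jung, W. L., Lavor, C., Mucherino, A. and Wolkowicz, H. (2024). On the local and global minimizers of the smooth stress function in Euclidean distance matrix problems. arXiv:2408.07256.
- Trosset, M. W. and Mathar, R. (1997). On the existence of nonglobal minimizers of the stress criterion for metric multidimensional scaling. *Proc. ASA Statistical Computing Section*.
- Trosset, M. W. and Priebe, C. E. (2024). Continuous multidimensional scaling. arXiv:2402.04436.
- Yan, L. and Zhao, H. (2026). One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531.

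## Appendix A: Background justifications and proofs

### A.1 Background

**Proof of Lemma 1.** Expanding the square gives $\sigma=\min_\pi\sigma_\pi$, where
$$\sigma_\pi(\mathbf z)=\sum\hat\Delta_{jk}^2+2N\|\mathbf z-\mathbf z^\pi\|^2-2N\|\mathbf z^\pi\|^2 .$$
The minimum is attained by every order that sorts $\mathbf z$. So a local minimum equals $\mathbf z^\pi$ for each such order. Swapping neighbours $j=\pi_i$ and $k=\pi_{i+1}$ raises $z^\pi_j$ and lowers $z^\pi_k$ by $2\hat\Delta_{jk}/N>0$, so a local minimum has no ties. Conversely, if $\pi$ is stable, then $\sigma=\sigma_\pi$ near $\mathbf z^\pi$. ∎

**Spacings.** From now on, label the points by rank. Put $x_k=Nt_{(k)}$ and $L=\lceil\log_2N\rceil$. Almost surely, uniformly over $l-k\ge L^2$,
$$x_l-x_k=(1+o(1))N\big(F^{-1}(l/N)-F^{-1}(k/N)\big)\in[c(l-k),\,C(l-k)].\tag{1}$$
To see this, write uniform order statistics as normalized sums of exponential variables. A sum of at least $L^2$ terms has relative error above $\theta$ with probability at most $2e^{-c\theta^2L^2}$. A union bound and Borel–Cantelli give (1) for the uniform law. The general case follows because $(F^{-1})'$ is positive and uniformly continuous.

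**The potential.** For $S\subseteq[N]$ let
$$G_S(x)=\sum_{j\in S}|x-x_j|-\sum_{j\notin S}|x-x_j| .$$
Its slope immediately to the right of $x_k$ is
$$Q_S(k)=N-2k-2|S|+4|S\cap[k]| .\tag{2}$$
Thus $|Q_S|\le N$, and $Q_S(k)-Q_S(k-1)$ equals $2$ for $k\in S$ and $-2$ otherwise.

For an order $\pi$, put $S_i=\{\pi_1,\dots,\pi_i\}$ and say that *step $i$ places* $\pi_i$. Then
$$G_{S_{i-1}}(x_{\pi_i})=G_{S_i}(x_{\pi_i}),\qquad\big|N^2z^\pi_{\pi_i}-G_{S_i}(x_{\pi_i})\big|\le N^2\varepsilon_N .\tag{3}$$
We also have
$$|Q_S(k)-(N-2k)|\le2|S|,\qquad G_{S^c}=-G_S,\qquad Q_{S^c}=-Q_S .\tag{4}$$
By Lemma 1, local minima have bounded coordinates and satisfy
$$\bar\sigma(\mathbf z)=1-\frac{\|\mathbf z\|^2}{N\operatorname{Var}T}+o(1).\tag{5}$$

### A.2 Construction of local minima

**Lemma 2.** *Let $E_1,\dots,E_p$ partition $[N]$, and put $D_j=E_1\cup\dots\cup E_j$. Suppose that*
$$G_{D_j}(x_{k'})-G_{D_j}(x_k)>2N^2\varepsilon_N\quad\text{for all }j<p,\ k\in E_j,\ k'\in E_{j+1}.$$
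*Then some stable order lists the blocks $E_1,\dots,E_p$ in turn.*

*Proof.* Among the orders that list the blocks in turn, maximize $\|\mathbf z^\pi\|^2$. If neighbours within a block had $z^\pi_{\pi_i}\ge z^\pi_{\pi_{i+1}}$, swapping them would increase the norm, by the swap formula above. For neighbours in different blocks, the required inequality follows from (3). ∎

**Proof of Theorem 3(a).** Let $w$ be the least even integer with $w\ge\max\{L^3,C_0N\sqrt{\varepsilon_N}\}$, where $C_0$ is a large constant. Then $w=o(N)$.

Split $[N]$ after $\lfloor N/2\rfloor$. Working outwards, cut the right half into runs $R_1,\dots,R_J$ of consecutive ranks, and the left half into $R_{-1},\dots,R_{-J}$. The runs $R_{\pm1}$ have $3w/2$ elements, $R_{\pm J}$ have between $w$ and $2w$, and the others have $w$. Thus $J\asymp J_N$.

Put $A_j=R_{(-1)^jj}$ and $A'_j=R_{(-1)^{j+1}j}$, and consider the blocks
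$$A_1,\dots,A_J,A'_J,\dots,A'_1 .$$
Write $D_j=A_1\cup\dots\cup A_j$ and $A_{J+1}=A'_J$.

*Step 1: margins.* We claim that
$$G_{D_j}(x_{k'})-G_{D_j}(x_k)\ge cjw^2\qquad(j\le J,\ k\in A_j,\ k'\in A_{j+1}).\tag{6}$$
Travel from $A_j$ towards $A_{j+1}$. The slope in the direction of travel is $(-1)^{j+1}Q_{D_j}$. Measure ranks and slopes in units of $w$, ignoring rounding errors of $O(1/w)$.

By (2), the slope is $0$ at the outer end of $A_j$. It rises at rate $2$ on runs in $D_j$ and falls at rate $2$ on the others. These runs alternate until $A_{j+1}$ is reached. For $j<J$ the profile is therefore as follows.

- On $A_j$ the slope is nonnegative.
- On each intermediate run other than $R_{\pm1}$, it passes between $0$ and $2$, with area $1$.
- On $R_{\pm1}$ it passes between $0$ and $3$ if $j$ is odd (area $9/4$), and between $2$ and $-1$ if $j$ is even (area $3/4$).
- On $A_{j+1}$ it falls from $0$. Any initial part has area at least $-1$, or at least $-4$ if $j+1=J$.

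For $j=J$, the extra length of $A_J$ only raises the profile.

Now weight the profile by the actual spacings. By (1), each ordinary intermediate run contributes at least $cw^2$, and everything else contributes at least $-Cw^2$. This proves (6) for $j$ above a constant $j_0$.

For $j\le j_0$, the total area is at least $5/4$ if $j=1$ and at least $2j-5/2$ otherwise. These runs lie within $o(N)$ ranks of the median, and $w/L^2\to\infty$. So by (1) the left side of (6) equals $(\text{area}+o(1))w^2/f(\mu)$. This proves (6).

By (4), the conditions for the blocks $A'_j$ are mirror images of (6), and the same argument proves them.

*Step 2: shuffling.* Put $W=\lfloor\sqrt J/\log J\rfloor$. Divide the indices $J/\log J<j<J$ into groups of $2W$ consecutive indices, leaving fewer than $2W$ unused. In each group, redistribute the elements of the $W$ blocks $A_j$ with odd $j$ arbitrarily among those blocks, keeping their sizes. Do the same for even $j$, and for the $A'_j$.

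Consider a cut between blocks $j$ and $j+1$, at least one of which is shuffled. The slope (2) changes only within $O(Ww)$ ranks of the original $A_j$ and $A_{j+1}$. The new blocks lie in the same neighbourhoods, and there both the old and new slopes are $O(Ww)$. So the margin in (6) changes by $O(W^2w^2)=o(jw^2)$.

For large $C_0$, Lemma 2 therefore applies to every shuffled partition. Distinct partitions give distinct orders. Each family of $W$ blocks admits $(Ww)!/(w!)^W\ge(W/e)^{Ww}$ redistributions, and $N(1-O(1/\log J))$ points are shuffled. This gives the stated count.

*Step 3: shape.* Let $k$ belong to the shuffled block $A_j$. Its set of predecessors differs from the original $D_j$ in $O(Ww)=o(N)$ elements, so $z_k=G_{D_j}(x_k)/N^2+o(1)$.

In $G_{D_j}(x_k)$, the runs $R_{-j},\dots,R_j$ carry alternating signs and cancel up to $O(Nw)$. The remaining ranks contribute
$$-\sum_{l\le\min(k,N-k)}(x_{N+1-l}-x_l)+o(N^2).$$
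Hence $z_k=-h(t_{(k)})+o(1)$ uniformly on $D_J$. By symmetry, $z_k=h(t_{(k)})+o(1)$ on its complement.

The set $D_J$ is unchanged by shuffling and contains half of every interval of ranks, up to $O(w)$. The empirical law therefore converges to the lens. ∎

### A.3 The upper bound

For $r$ a power of two, an *$r$-cell* is a nonempty set of the form $\{mr+1,\dots,(m+1)r\}\cap[N]$. Given an order $\pi$ and real numbers $\lambda_1,\dots,\lambda_N$, write
$$H_i=G_{S_{i-1}}-\lambda_i,\qquad Q_i=Q_{S_{i-1}} .$$
For $i<i'$, the difference
$$H_{i'}(x)-H_i(x)=2\sum_{i\le m<i'}|x-x_{\pi_m}|+\text{constant}\tag{7}$$
is convex.

Fix powers of two $r\le2^L$ and $B$, with $B$ larger than a suitable constant. Put $\delta_a=rB^{-a}$ and suppose that $\delta_{45}\ge\sqrt N$. Call a rank $k$ a *contact* at step $i$ if
$$|Q_i(k)|\le\delta_{45},\qquad|H_i(x_k)|\le N .$$

The next lemma says that points are rarely placed at the middle of a triple tangency. Its proof is a covering argument in the spirit of Sard's theorem, and it does not require $\pi$ to be stable.

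**Lemma 3.** *For each $r$-cell $I$ there is a list of at most four $\delta_1$-cells in $I$, determined by $(S_{i-1},\lambda_i)$, with the following property. For every $\pi$ and $(\lambda_i)$, at most $CrB^{-1/5}$ steps $i$ place a contact that lies in $I$ but outside the listed cells.*

*Proof.* Throughout, $1\le a\le45$. By (1), on any $\delta_a$-cell containing a contact at step $i$,
$$|Q_i(k)|\le3\delta_a,\qquad|H_i(x_k)|\le C\delta_a^2 .\tag{8}$$

Put $\kappa=\lceil B^{3/5}\rceil$. The *parent* of a $\delta_a$-cell is the $\delta_{a-1}$-cell containing it. At step $i$ we make three definitions.

- A $\delta_a$-cell is *flat* if $|Q_i|\le8\delta_a$ on it.
- It is *crowded* if its parent has at least $\kappa$ flat children on each side of it.
- A contact is *clean* if it lies in no crowded cell, for any $a$.

Among the $\delta_1$-cells of $I$ containing a clean contact, list the two leftmost and the two rightmost.

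*Step 1: few steps use crowded cells.* Fix two $\delta_a$-cells with a common parent, and let $k<k'$ be their first ranks. By (2), $Q_i(k')-Q_i(k)$ is nondecreasing in $i$, and it increases by $4$ whenever a point is placed between the two cells. While both cells are flat it lies in $[-16\delta_a,16\delta_a]$. So at most $9\delta_a$ steps place a point between them while both are flat.

A step that places a point in a crowded child is counted by at least $\kappa^2$ such pairs. Each parent therefore accounts for at most $9\delta_aB^2/\kappa^2\le9\delta_{a-1}B^{-1/5}$ of these steps. Summing over parents and over $a$ gives $CrB^{-1/5}$ steps. We discard them.

*Step 2: few steps lie in light slots.* For each $a$, divide the steps that place a point in $I$ into consecutive groups of $\delta_a$ steps, the last possibly shorter. Call these *$a$-slots*. There are at most $B^a$ of them.

Fix a $\delta_1$-cell $I'\subseteq I$. An $a$-slot is *light* if fewer than $\delta_aB^{-2}$ of its steps place a point in $I'$. Discard every step that places a point in $I'$ and lies in a light slot. This removes at most $45rB^{-2}$ steps for each $I'$, and at most $45r/B$ in all.

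Let $\mathcal M$ be the set of remaining steps that place a contact in $I'$ while $I'$ is unlisted. It suffices to show that $|\mathcal M|\le CrB^{-2}$.

For $i\in\mathcal M$, the contact $\pi_i$ is clean. Since $I'$ is unlisted, we can choose clean contacts $k_i^-<\pi_i<k_i^+$ in $I$, each separated from $I'$ by a whole $\delta_1$-cell. The *$a$-type* of $i$ is the triple of $\delta_a$-cells containing $k_i^-,\pi_i,k_i^+$. Let $T_a$ be the number of $a$-types that occur in $\mathcal M$.

*Step 3: each type is short-lived.* Let $i<i'$ have the same $a$-type. Put $V=H_{i'}-H_i$ and $(u^-,u,u^+)=(x_{k_i^-},x_{\pi_i},x_{k_i^+})$. By (8), $|V|\le C\delta_a^2$ at these three points, which are at least $c\delta_1$ apart. Hence
$$\frac{V(u^+)-V(u)}{u^+-u}-\frac{V(u)-V(u^-)}{u-u^-}\le\frac{C\delta_a^2}{\delta_1}.$$

Every summand in (7) contributes a nonnegative amount to the left side. If $\pi_m\in I'$ and $v=x_{\pi_m}\ge u$, the contribution is $4(u^+-v)/(u^+-u)$. This is at least $c$, because $u^+-v\ge c\delta_1$ and $v-u\le C\delta_1$. The case $v<u$ is symmetric. Therefore
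$$\#\{m:i\le m<i',\ \pi_m\in I'\}\le C\delta_a^2/\delta_1=CrB^{1-2a}.\tag{9}$$
As $\delta_a^2/\delta_1\ge1/2$, each $a$-type contains at most $CrB^{1-2a}$ steps.

*Step 4: each type has few refinements.* Let $5\le a<45$. For large $B$, the bound in (9) is less than $\delta_{a+1}B^{-2}$. The steps of one $a$-type therefore meet at most two $(a+1)$-slots. Otherwise a slot that is not light would lie entirely between two of them, contradicting (9).

Consider the class of steps with a given $a$-type and a given $(a+1)$-slot, and take $i<i'$ in it. At most $\delta_{a+1}$ points of $I$ are placed between these steps. So $Q_{i'}-Q_i$ varies by at most $4\delta_{a+1}$ over $I$.

The average slope of $V$ on $[u^-,u^+]$ is a weighted average of values of $Q_{i'}-Q_i$ on $I$. Its absolute value is at most $C\delta_a^2/\delta_1\le\delta_{a+1}$. Thus
$$|Q_{i'}-Q_i|\le5\delta_{a+1}\quad\text{on }I .$$
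By (8), a $\delta_{a+1}$-cell of $I$ that contains a contact at one step of the class is flat at every step of the class.

It follows that each of the three cells of the type has at most $2\kappa$ children used by the class. If there were more, the $(\kappa+1)$-th from the left would be crowded at the step that uses it, although it contains a clean contact at that step. Hence
$$T_{a+1}\le2(2\kappa)^3T_a\le CB^{9/5}T_a .$$

Since $T_5\le B^{15}$, we get $T_{45}\le CB^{87}$. Step 3 now gives $|\mathcal M|\le CB^{87}\cdot rB^{-89}=CrB^{-2}$. ∎

For an order $\pi$, put $q_i=Q_{S_{i-1}}(\pi_i)$. Let $\rho_i$ be the least power of two with $\rho_i\ge\max\{|q_i|,\sqrt N\}$, and define
$$\Lambda(\pi)=\frac1N\sum_i\log\frac{\rho_i}{\sqrt N}\ \ge0 .$$

**Proposition 1.** *If $\varepsilon_N\le N^{-2}$, then for every $\ell\ge0$ the number of stable orders with $\Lambda(\pi)\ge\ell$ is at most $N^{N/2}L^{CN}e^{-\ell N}$.*

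*Proof.* For a stable order, let $\lambda_i$ be $N^2z^\pi_{\pi_i}$ rounded to the nearest multiple of $N$. By (3), $|H_i(x_{\pi_i})|\le N$. The sequence $(\lambda_i/N)$ is a nondecreasing sequence of integers in $[-CN,CN]$, so it has at most $C^N$ possible values. The sequence $(\rho_i)$ has at most $(L+1)^N$ possible values.

Call a step *exceptional* if it is one of the exceptions in Lemma 3 for some cell and some admissible pair $(r,B)$ with $B\ge L^{20}$. There are at most $(L+1)^2$ pairs, each with at most $CNL^{-4}$ exceptions. So at most $CN/L^2$ steps are exceptional. These steps and the ranks they place can be specified in at most $C^N$ ways.

Fix all these data and reveal the order step by step. We claim that, given $S_{i-1}$, a non-exceptional step has at most $L^CN/\rho_i$ possibilities.

Start with $r=2^L$, for which the $r$-cell of $\pi_i$ is known. Let $B$ be the largest power of two with $rB^{-45}\ge\rho_i$. If $B\ge L^{20}$, then $\pi_i$ is a contact for $(r,B)$, so it lies in one of four known $(r/B)$-cells. Choose that cell, replace $r$ by $r/B$, and repeat.

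Each round multiplies $\log_2(r/\rho_i)$ by at most $45/46$. So there are $O(\log L)$ rounds and at most $L^C$ sequences of choices. When the process stops, $r/\rho_i<(2L^{20})^{45}$. A further $L^C$ choices then determine the $(\rho_i/16)$-cell of $\pi_i$.

If $\rho_i<2\sqrt N$, this cell has at most $N/\rho_i$ elements. Otherwise $|q_i|>\rho_i/2$, so on the cell $Q_i$ has constant sign and absolute value at least $\rho_i/4$. The condition $|H_i(x_k)|\le N$ then confines $x_k$ to an interval of length $8N/\rho_i$. By (1), such an interval contains at most $CL^2N/\rho_i$ points. This proves the claim.

Since $N/\rho_i\ge1/2$, including these factors for the exceptional steps costs at most $2^N$. Finally, $\prod_iN/\rho_i=N^{N/2}e^{-N\Lambda(\pi)}$. Summing over the fixed data completes the proof. ∎

### A.4 Proofs of the remaining results

**Proof of Theorem 1.** The upper bound is Proposition 1 with $\ell=0$. The lower bound is Theorem 3(a), where now $J_N=N/\log^3N$. ∎

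**Proof of Theorem 2.** By Proposition 1 and the lower bound in Theorem 1, all but a fraction $(\log N)^{-N}$ of the stable orders have $\Lambda\le C\log\log N$. In such an order, at most $4N\Lambda/\log N$ steps have $|q_i|>N^{3/4}$. Hence
$$\sum_i|q_i|\le C\eta_NN^2 .\tag{10}$$

(a) By (2), $q_i+1$ is the number of concordant pairs containing $\pi_i$ minus the number of discordant ones. Kendall's correlation is thus $\sum_i(q_i+1)/(N(N-1))$, and (10) applies.

(b) Put $e_i=|i-N/2|+|\pi_i-N/2|-N/2$. By (4),
$$|q_i|\ge|N-2\pi_i|-2\min\{i-1,N-i+1\}\ge2e_i-2 .\tag{11}$$
Because $\pi$ is a permutation, $\sum_ie_i=O(N)$. Therefore
$$\sum_i|e_i|=2\sum_ie_i^+-\sum_ie_i\le\sum_i|q_i|+O(N).$$
Divide by $N^2$ and use (10).

(c) Fix $\theta>0$. By (10), for large $N$ some step $i\le\theta N$ has $|q_i|\le\theta N$. By (11), $|N-2\pi_i|\le3\theta N$, so $z_{\pi_i}=-\mathbb E|T-\mu|+O(\theta)$. Similarly, one of the last $\theta N$ steps has coordinate $\mathbb E|T-\mu|+O(\theta)$.

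The coordinates are increasing and bounded, so $\|\mathbf z\|^2/N\le(\mathbb E|T-\mu|)^2+O(\theta)$. Apply (5) and let $\theta\to0$. ∎

**Proof of Theorem 3(b).** For a stable order put $v_i=z_{\pi_i}$ and $P_i=N^{-1}\sum_{l\le i}v_l$. By antisymmetry,
$$P_i=-N^{-2}\sum_{j\in S_i,\,k\notin S_i}\hat\Delta_{jk}.$$
By (2), the number of these pairs that are separated by the gap $(x_g,x_{g+1})$ is
$$\tfrac12g(N-g)-\tfrac18(N-2i)^2+\tfrac18Q_{S_i}(g)^2 .$$
So, with $p_i$ independent of the order,
$$P_i=p_i-\frac1{8N^3}\sum_{g<N}Q_{S_i}(g)^2(x_{g+1}-x_g)+O(\varepsilon_N).\tag{12}$$

By (4), $Q_{S_i}(g)$ lies within $2i$ of $N-2g$ when $i\le N/2$, and within $2(N-i)$ of $2g-N$ when $i>N/2$. Let $\underline Q_i(g)$ be the point of that interval nearest to zero. Then
$$Q_{S_i}^2\ge\underline Q_i^2+(Q_{S_i}-\underline Q_i)^2 .$$

Mark with a star the quantities belonging to an order from Theorem 3(a). For $i\le N/2$, the set $S_i^*$ differs from some $D_j$ in $o(N)$ elements. The slope $Q_{D_j}$ is $O(w)$ on $R_{-j},\dots,R_j$. It equals $N-2g-2|D_j|$ to their left and $N-2g+2|D_j|$ to their right. Together with the mirror statement, this gives $Q_{S_i^*}=\underline Q_i+o(N)$ uniformly. Hence, by (12),
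$$P_i^*-P_i\ge\frac1{8N^3}\sum_{g<N}\big(Q_{S_i}(g)-\underline Q_i(g)\big)^2(x_{g+1}-x_g)-o(1).\tag{13}$$

The sequence $\mathbf v^*$ is increasing and bounded, and $P_N=P_N^*=0$. Summation by parts gives
$$\frac1N\sum_iv_i^*(v_i-v_i^*)=\sum_{i<N}(v^*_{i+1}-v^*_i)(P_i^*-P_i)\ge-o(1).$$
Therefore
$$\frac{\|\mathbf z\|^2}N\ge\mathbb Eh(T)^2+\frac{\|\mathbf v-\mathbf v^*\|^2}N-o(1),$$
and (5) yields the bound.

Suppose the bound is attained in the limit. Then $\|\mathbf v-\mathbf v^*\|^2=o(N)$, so $\max_i|P_i-P_i^*|\to0$. Since $Q_{S_i}-\underline Q_i$ is $4$-Lipschitz in $g$, (13) and (1) force it to be $o(N)$ uniformly. By (2),
$$|S_i\cap[g]|=|S_i^*\cap[g]|+o(N)$$
uniformly. So the empirical laws of $(i/N,\pi_i/N)$ and $(i/N,\pi_i^*/N)$ have the same limit points.

The law of $\xi h(T)$ has an interval as its support, so its quantile function is continuous. Both $v_i$ and $v_i^*$ approach this function of $i/N$ in mean square. Also $t_{(k)}=F^{-1}(k/N)+o(1)$. The empirical law of $(t_{(k)},z_k)$ thus has the same limit as the starred one, which is the lens.

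The converse follows from (5) and the boundedness of the coordinates. ∎

**Proof of Corollary 1.** Return to the original labels and fix $s\ge2$. The ranks of $t_1,\dots,t_{s+1}$ form a uniform sample without replacement. By Theorem 3(a), $(t_k,z_k)_{k\le s+1}$ converges in law to independent draws from the lens, independent of the regression errors.

The limiting regressors are almost surely distinct, so the two least squares predictions converge jointly to the corresponding predictions for these draws. Now let $s\to\infty$. Since $\operatorname{Cov}(\xi h(T),T)=0$, the law of large numbers sends the first prediction to $\alpha+\beta\,\mathbb ET$. The second differs from $\alpha+\beta t_{s+1}$ by a term tending to zero in probability. ∎
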